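\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\setlist[enumerate]{label=\textup{(\arabic*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Elementary Convergence Proof for Inexact Proximal Block
Coordinate Descent in Multi-Marginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
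\maketitle

\begin{abstract}
In this work, we give a short proof of the convergence theorem of Hu, Chen
and Liu for proximal block coordinate descent with inexact, possibly
infeasible iterates. The method is applied to a nonconvex quadratic program
from multi-marginal optimal transport with Coulomb cost. The original proof
depends on the Kurdyka--\L ojasiewicz theorem and its uniformization over
the accumulation set. Ours uses linear algebra and one explicit function of
the energy, a finite sum of signed square roots. At every iteration, this
function decreases by a multiple of the step length, up to a multiple of the
error. Summation gives convergence to a KKT point, and the limit is a global
minimizer when the start is good and the errors are small. These conclusions
need neither a large proximal parameter nor monotone energies, both of which
were assumed originally. We also recover, with smaller constants, the
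explicit criterion in the formal version of the theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper simplifies the convergence analysis of the local solver that Hu,
Chen and Liu \cite{HCL} use for multi-marginal optimal transport with
Coulomb cost. Consider $N\ge3$ electrons and a mesh of $K$ elements, with
volumes $e\in\R^K$, $e>0$, densities $\varrho\in\R^K$, $\varrho\ge0$, and
cost matrix $C\in\R^{K\times K}$. Put $\Xi=\mathrm{Diag}(e)$ and
$\Lambda=\mathrm{Diag}(\varrho)$. A Monge-like ansatz and an $\ell_1$
penalty with parameter $\beta>0$ lead to the following problem in the
transports $Z=(X_i)_{i=2}^N$:
\begin{equation}\label{eqn:problem}
\min_{Z\in\calP}\ f(Z):=\sum_{2\le i\le N}\inner{X_i,\Lambda\Xi C\Xi}
+\sum_{2\le i<j\le N}\inner{X_i,\calA X_j},
\qquad \calP:=\calS^{N-1},
\end{equation}
where $\calA X:=\Xi\Lambda X\Xi C\Xi+\beta X$ and
\[
\calS:=\{X\in\R^{K\times K}: Xe=\mathbf{1},\ X^\top\Xi\varrho=\varrho,\
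\mathrm{Tr}(X)=0,\ X\ge0\}.
\]
The energy $f$ is called $f_\beta$ in \cite{HCL}. We take $\calS$ to be
nonempty, as the algorithm requires. The constraints $Xe=\mathbf 1$ and
$X\ge0$ make it bounded, so $\calP$ is a polytope.

Proximal block coordinate descent (\texttt{PBCD}) with parameter $\sigma>0$
generates $Z^{(k)}=(X_i^{(k)})_{i=2}^N$. For $i=2,\ldots,N$ in turn, it
computes an approximation $X_i^{(k+1)}$, not necessarily in $\calS$, of
\begin{equation}\label{eqn:block}
\bar X_i^{(k+1)}:=\argmin_{X_i\in\calS}\
f\big(X_{<i}^{(k+1)},X_i,X_{>i}^{(k)}\big)
+\frac\sigma2\norm{X_i-X_i^{(k)}}^2 .
\end{equation}
Write $\bar Z^{(k)}:=(\bar X_i^{(k)})_{i=2}^N$ for $k\ge1$, and let
$\bar Z^{(0)}$ be the projection of $Z^{(0)}$ onto $\calP$. For a feasible
start, this is the convention $\bar Z^{(0)}=Z^{(0)}$ used in the proof in
\cite{HCL}. The errors and their total are
\[
\Delta^{(k)}:=\bar Z^{(k)}-Z^{(k)},\qquad
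E:=\sum_{k\ge0}\norm{\Delta^{(k)}}.
\]
The result to be proved is the following.

\begin{theorem}[{\cite[Theorem 3.3]{HCL}}]\label{thm:HCL}
Let $\sigma$ be sufficiently large and $E<\infty$. Suppose that
$\{f(\bar Z^{(k)})\}$ is non-increasing and stays strictly above its limit.
Then
\begin{enumerate}
\item $\{Z^{(k)}\}$ has a limit, which is a Karush--Kuhn--Tucker (KKT) point
of \eqref{eqn:problem};
\item the limit is a global minimizer provided that $Z^{(0)}\in\calP$ is
close enough to a global minimizer and $E$ is small enough.
\end{enumerate}
\end{theorem}

The supplement of \cite{HCL} contains a formal version, which specifies the
threshold for $\sigma$ and replaces ``close enough'' and ``small enough'' by
an explicit inequality. We prove both versions.

\subsection{Optimization Background}

The usual route to such results is the Kurdyka--\L ojasiewicz (K\L) method
of Attouch, Bolte and Svaiter \cite{ABS} and Bolte, Sabach and Teboulle
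\cite{BST}. Frankel, Garrigos and Peypouquet \cite{FGP} allow summable
errors in its subgradient estimate while retaining sufficient decrease. The
proof in \cite{HCL} adapts the method to infeasible iterates. It obtains an
approximate decrease by splitting each block update into five parts, and
then studies the set of accumulation points. It invokes the K\L{} theorem,
uniformizes the inequality over that set, and proves part (2) by an
induction that confines the iterates to a ball.

The closest later work is that of Hu and Liu \cite{HL}, who treat general
smooth objectives without monotonicity. They keep the five-part splitting
and the uniformized \L ojasiewicz inequality, and add a monotone surrogate
sequence. Their error tolerances $\eps_k$ must satisfy
\begin{equation}\label{eqn:tail}
\sum_{k}\Big(\sum_{j\ge k}\eps_j^2\Big)^{\theta}<\infty
\quad\text{for some }\theta\in(0,1),
\end{equation}
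a condition that appears earlier in \cite{SJCZ}. It fails for the summable
sequence $1/(k\log^2k)$, so these results do not contain
Theorem~\ref{thm:HCL}. Further K\L{} frameworks with approximate descent are
developed in \cite{QMLM,XLP}.

For quadratic programs, more is known. Luo and Tseng \cite{LT} analyzed
matrix splitting methods by means of an error bound and the fact that the
objective takes finitely many values at KKT points. The \L ojasiewicz
exponent is $1/2$; see Forti, Nistri and Quincampoix \cite{FNQ} and Li and
Pong \cite{LP}. For definable functions, Josz \cite{Josz}, refining work of
Kurdyka \cite{Kurdyka}, bounded the length of gradient trajectories through
a K\L{} inequality that holds across all critical values at once.

\subsection{Contributions}

The paper makes three contributions.
\begin{enumerate}
\item \textit{An elementary proof of Theorem~\ref{thm:HCL}.}

Three short lemmas give the inequality \eqref{eqn:key}, which holds from the
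first iteration and telescopes. There is no appeal to the K\L{} theorem or
to an error bound. The accumulation set, the uniformization and the
induction are not needed, and the five-part splitting becomes one Taylor
expansion.

\item \textit{Fewer hypotheses.}

Theorem~\ref{thm:main} holds for every $\sigma>0$ and all summable errors,
with no assumption on the energies or on the feasibility of $Z^{(0)}$. This
range includes the value $\sigma=10^{-3}$ used in the experiments of
\cite{HCL}, which lies below the threshold in their theorem.

\item \textit{The explicit criterion with smaller constants.}

Proposition~\ref{prop:explicit} implies part (2) of the formal version in
\cite{HCL}.
\end{enumerate}

\subsection{Further Remarks}

\noindent\textbf{Borrowed ideas.}
Lemma~\ref{lem:faces} is a global form of the known facts on quadratic
programs recalled above \cite{LT,FNQ,LP}; we prove it by the familiar device
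of restricting to faces. Lemma~\ref{lem:sweep} is a matrix splitting
computation in the spirit of \cite{LT}. Reparametrizing the energy to bound
a length goes back to \L ojasiewicz, and measuring the energy by its
distance to all critical values follows \cite{Josz}. What we add is the
one-step estimate \eqref{eqn:key}. It converts each squared error in the
energy into a first-order error in the length, so the tail sums in
\eqref{eqn:tail} never arise. The explicit criterion is phrased in terms of
an arbitrary K\L{} function, and for it alone we use a short form of the
standard induction of \cite{ABS}, as \cite{HCL} does.

\medskip
\noindent\textbf{Scope.}
We use that $f$ is quadratic and affine in each block, and that $\calP$ is a
product of polytopes. This covers the whole setting of
Theorem~\ref{thm:HCL}. We make no claim about the general smooth objectives
that are mentioned in a remark of \cite{HCL} and studied in \cite{HL}.

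\subsection{Outline}

Section~\ref{sec:prelim} records the optimality condition and a splitting of
$f$. Section~\ref{sec:lemmas} proves the three lemmas, and
section~\ref{sec:convergence} the convergence results.
Section~\ref{sec:conclusion} concludes.

\subsection{Notations}

Matrices and tuples of matrices carry the Frobenius inner product and norm;
$\norm{C}_2$ is the spectral norm. Linear maps between these spaces carry
the operator norm, and $^*$ denotes the adjoint. We write $X_{<i}$ and
$X_{>i}$ for the blocks before and after $X_i$, and
$f_\star:=\min_\calP f$.

\section{Preliminaries}\label{sec:prelim}

Let $F$ equal $f$ on $\calP$ and $+\infty$ elsewhere. Its subdifferential at
$Y\in\calP$ is $\nabla f(Y)$ plus the normal cone of $\calP$, that is,
\begin{equation}\label{eqn:subdiff}
\partial F(Y)=\{W:\ \inner{\nabla f(Y)-W,\,Y'-Y}\ge0
\ \text{ for all }Y'\in\calP\}.
\end{equation}
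The reader may take \eqref{eqn:subdiff} as a definition. Since the
constraints are linear, $Y$ is a KKT point exactly when $0\in\partial F(Y)$.

Define the strictly upper triangular block operator
$(\calU Z)_i:=\sum_{j>i}\calA X_j$, and let $B$ be the tuple with all blocks
equal to $\Lambda\Xi C\Xi$. Then
\begin{equation}\label{eqn:split}
f(Z)=\inner{B,Z}+\inner{Z,\calU Z},\qquad
\nabla f(Z)=B+\calU Z+\calU^*Z.
\end{equation}
We use the constants
\[
M:=\norm{\varrho}_\infty\norm{e}_\infty^3\norm{C}_2+\beta,
\qquad \tau:=M(N-2)/\sigma .
\]
The operator $\calU$ is the sum of its $N-2$ block superdiagonals, each of
norm $\norm{\calA}\le M$. Hence $\norm{\calU}\le\tau\sigma$. For a run of
\texttt{PBCD} and $k\ge0$, put
\begin{gather*}
t_k:=f(\bar Z^{(k)}),\qquad d_k:=\norm{\bar Z^{(k+1)}-\bar Z^{(k)}},\\
\eps_k:=(1+\tau)\norm{\Delta^{(k)}}+\tau\norm{\Delta^{(k+1)}},\qquad
u_k:=d_k+\eps_k .
\end{gather*}
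In particular,
\begin{equation}\label{eqn:errors}
\sum_{k\ge0}\eps_k\le(1+2\tau)E.
\end{equation}

\section{Auxiliary Lemmas}\label{sec:lemmas}

The first lemma concerns the algorithm, the second the problem, and the
third a function of one real variable.

\begin{lemma}[One Sweep]\label{lem:sweep}
For each $k\ge0$, there is $W^{(k+1)}\in\partial F(\bar Z^{(k+1)})$ such
that
\[
\norm{W^{(k+1)}}\le\sigma(1+\tau)u_k .
\]
Moreover, $t_k-t_{k+1}\ge\sigma d_k(d_k-\eps_k)$.
\end{lemma}

\begin{proof}
The block $(\calU Z)_i$ depends only on $X_{>i}$, and $(\calU^*Z)_i$ only on
$X_{<i}$. So the gradient of the objective in \eqref{eqn:block} at its
minimizer is the $i$-th block of
\[
H:=B+\calU Z^{(k)}+\calU^*Z^{(k+1)}+\sigma(\bar Z^{(k+1)}-Z^{(k)}).
\]
Adding the optimality conditions of the blocks gives
$\inner{H,Y-\bar Z^{(k+1)}}\ge0$ for all $Y\in\calP$. Thus
$W^{(k+1)}:=\nabla f(\bar Z^{(k+1)})-H$ belongs to
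$\partial F(\bar Z^{(k+1)})$. With $D:=\bar Z^{(k+1)}-\bar Z^{(k)}$,
\eqref{eqn:split} gives
\[
W^{(k+1)}=(\calU-\sigma I)D+R,\qquad
R:=(\calU-\sigma I)\Delta^{(k)}+\calU^*\Delta^{(k+1)}.
\]
Since $\norm{R}\le\sigma\eps_k$, the first bound follows. The choice
$Y=\bar Z^{(k)}$ shows $\inner{H,D}\le0$. Expanding the quadratic $f$ at
$\bar Z^{(k+1)}$, we obtain
\begin{align*}
t_k-t_{k+1}&=-\inner{H+W^{(k+1)},D}+\inner{D,\calU D}\\
&=-\inner{H,D}+\sigma\norm{D}^2-\inner{R,D}
\ \ge\ \sigma d_k(d_k-\eps_k).\qedhere
\end{align*}
\end{proof}

\begin{lemma}[One Energy Level per Face]\label{lem:faces}
There are a nonempty finite set $V\subset\R$ and a constant $\kappa>0$ such
that
\[
\dist(f(Y),V)\le\kappa\norm{W}^2
\qquad\text{for all }Y\in\calP,\ W\in\partial F(Y).
\]
In particular, the energy of every KKT point lies in $V$.
\end{lemma}

\begin{proof}
Let $\calG$ be a nonempty face of $\calP$, possibly $\calP$ itself, and let
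$\Pi$ be the orthogonal projector onto the linear span of $\calG-\calG$. We
claim that there are $v_\calG\in\R$ and $\kappa_\calG>0$ with
\begin{equation}\label{eqn:face}
|f(Y)-v_\calG|\le\kappa_\calG\norm{\Pi\nabla f(Y)}^2
\qquad\text{for all }Y\in\calG.
\end{equation}
If $\Pi\nabla f$ has no zero on $\calG$, this holds with $v_\calG=0$ by
compactness. Otherwise, let $Y_0\in\calG$ be a zero and put
$v_\calG:=f(Y_0)$. Let $Q^\dagger$ be the pseudoinverse of the constant
self-adjoint operator $Q:=\Pi(\nabla^2f)\Pi$. For $Y=Y_0+D\in\calG$, we have
\[
\Pi\nabla f(Y)=QD,\qquad
f(Y)-v_\calG=\tfrac12\inner{D,QD}=\tfrac12\inner{QD,Q^\dagger QD},
\]
which proves \eqref{eqn:face}.

Every $Y\in\calP$ lies in the relative interior of some face $\calG$. In
\eqref{eqn:subdiff}, $Y'-Y$ may then be any sufficiently short vector in the
range of $\Pi$. Hence $\Pi\nabla f(Y)=\Pi W$ for every $W\in\partial F(Y)$.
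There are finitely many faces, so we may take $V:=\{v_\calG\}_\calG$ and
$\kappa:=\max_\calG\kappa_\calG$.
\end{proof}

Let $m$ be the number of elements of $V$, and define
\[
\psi(t):=\sum_{v\in V}\sgn(t-v)\sqrt{|t-v|},\qquad t\in\R.
\]

\begin{lemma}[Increments of $\psi$]\label{lem:psi}
The function $\psi$ is increasing. For $t\in\R$ and $a,h\ge0$,
\begin{enumerate}
\item $\psi(t+h)-\psi(t)\le m\sqrt{2h}$;
\item $\psi(t+h)-\psi(t)\ge\sqrt h/(2\sqrt{a+1})$ whenever
$\dist(t,V)\le ah$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $h>0$. The summand indexed by $v$ increases by
$\frac12\int_t^{t+h}|s-v|^{-1/2}\,\mathrm ds>0$. This is largest when $v$ is
the midpoint of the interval, in which case it equals $\sqrt{2h}$. For (2),
keep only a point $v\in V$ nearest to $t$, and use $|s-v|\le(a+1)h$ on the
interval.
\end{proof}

\section{Convergence Analysis}\label{sec:convergence}

\subsection{Formal Statement and Proof}

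The following theorem contains Theorem~\ref{thm:HCL}. It also contains the
version with exact block solves, \cite[Theorem 3.1]{HCL}.

\begin{theorem}[Convergence of \texttt{PBCD} -- Summable Errors]
\label{thm:main}
Let $\sigma>0$. There are $\Gamma,\delta>0$, depending only on $\sigma$ and
problem \eqref{eqn:problem}, such that every run of \textup{\texttt{PBCD}}
with $E<\infty$ has the following properties.
\begin{enumerate}
\item $\sum_{k\ge0}d_k\le\Gamma(\sqrt{t_0-f_\star}+E)$, and $\{Z^{(k)}\}$
converges to a KKT point $Z^\infty$.
\item If $\norm{Z^{(0)}-Z^\star}+E\le\delta$ for some global minimizer
$Z^\star$, then $Z^\infty$ is a global minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Since
$d_k(d_k-\eps_k)+\eps_k^2=\frac14u_k^2+\frac34(d_k-\eps_k)^2$,
Lemma~\ref{lem:sweep} gives
\begin{equation}\label{eqn:descent}
t_{k+1}+\tfrac\sigma4u_k^2\le t_k+\sigma\eps_k^2 .
\end{equation}
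By Lemmas~\ref{lem:sweep} and~\ref{lem:faces},
$\dist(t_{k+1},V)\le a\cdot\frac\sigma4u_k^2$ with
$a:=4\kappa\sigma(1+\tau)^2$. Apply $\psi$ to \eqref{eqn:descent}, and use
Lemma~\ref{lem:psi}\,(2) on the left and Lemma~\ref{lem:psi}\,(1) on the
right. With $c:=\sqrt\sigma/(4\sqrt{a+1})$, this yields
\begin{equation}\label{eqn:key}
\psi(t_{k+1})+cu_k
\ \le\ \psi\big(t_{k+1}+\tfrac\sigma4u_k^2\big)
\ \le\ \psi\big(t_k+\sigma\eps_k^2\big)
\ \le\ \psi(t_k)+m\sqrt{2\sigma}\,\eps_k .
\end{equation}
For every $n$, we have
$\psi(t_0)-\psi(t_n)\le\psi(t_0)-\psi(f_\star)\le m\sqrt{2(t_0-f_\star)}$.
Summing \eqref{eqn:key} and using \eqref{eqn:errors}, we get
\[
c\sum_{k\ge0}u_k\le m\sqrt{2(t_0-f_\star)}+m\sqrt{2\sigma}\,(1+2\tau)E .
\]
As $d_k\le u_k$, this proves the length bound. Hence $\bar Z^{(k)}$
converges to some $Z^\infty\in\calP$, and so does $Z^{(k)}$, because
$\Delta^{(k)}\to0$. Also $u_k\to0$, so $W^{(k)}\to0$. Passing to the limit
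in \eqref{eqn:subdiff} gives $0\in\partial F(Z^\infty)$.

\smallskip
(2) Choose $\gamma>0$ with $V\cap(f_\star,f_\star+\gamma)=\emptyset$. Let
$L$ be a Lipschitz constant of $f$ on $\calP$, and choose $\delta>0$ with
$L\delta+\sigma(1+2\tau)^2\delta^2<\gamma$. Projection onto $\calP$ is
nonexpansive, so $\norm{\bar Z^{(0)}-Z^\star}\le\delta$. Summing
\eqref{eqn:descent} and using \eqref{eqn:errors} gives
\[
f(Z^\infty)-f_\star\le t_0-f_\star+\sigma\sum_{k\ge0}\eps_k^2
\le L\delta+\sigma(1+2\tau)^2\delta^2<\gamma .
\]
But $f(Z^\infty)\in V$ by Lemma~\ref{lem:faces}. Therefore
$f(Z^\infty)=f_\star$.
\end{proof}

\subsection{The Explicit Criterion}

The formal version of Theorem~\ref{thm:HCL} in the supplement of \cite{HCL}
takes $\sigma>2M(N-2)$. Its part (1) is covered by
Theorem~\ref{thm:main}\,(1). Its part (2) is stated in terms of the
following given data: a global minimizer $Z^\star$, a closed ball
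$\mathbb B$ of radius $r$ about $Z^\star$, a number $\eta\in(0,\infty]$, and
a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$. This function
vanishes at $0$, is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and satisfies
\begin{equation}\label{eqn:KL}
\varphi'(f(Y)-f_\star)\,\norm{W}\ge1
\quad\text{if }\ Y\in\calP\cap\mathbb B,\ \ 0<f(Y)-f_\star<\eta,\ \
W\in\partial F(Y).
\end{equation}
Put $g_k:=t_k-f_\star$. The assumptions made there on the start and on the
energies give
\begin{equation}\label{eqn:monotone}
Z^{(0)}\in\calP,\qquad 0<g_{k+1}\le g_k<\eta\quad\text{for all }k\ge0.
\end{equation}
The assertion is that $Z^\infty$ is a global minimizer if
\begin{equation}\label{eqn:criterion}
\norm{Z^{(0)}-Z^\star}+\tilde C_1\varphi(g_0)+\tilde C_2\sqrt{g_0}
+\tilde C_3E\le r,
\end{equation}
for certain constants $\tilde C_1,\tilde C_2,\tilde C_3$ recalled after the
proof.

\begin{proposition}[Explicit Criterion]\label{prop:explicit}
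Let $\sigma\ge2M(N-2)$. Suppose that \eqref{eqn:KL}, \eqref{eqn:monotone}
and \eqref{eqn:criterion} hold, with any constants
\begin{equation}\label{eqn:constants}
\tilde C_1\ge2,\qquad \tilde C_2\ge\sqrt{2/\sigma},\qquad \tilde C_3\ge4.
\end{equation}
Then $\{Z^{(k)}\}$ converges to a global minimizer.
\end{proposition}

\begin{proof}
Here $\tau\le\frac12$. If $d_k>\eps_k$, then
$\sigma(d_k-\eps_k)^2\le g_k-g_{k+1}$ by Lemma~\ref{lem:sweep}. So in all
cases
\[
u_k\le2\eps_k+\sqrt{(g_k-g_{k+1})/\sigma}.
\]
Suppose that $\bar Z^{(0)},\ldots,\bar Z^{(n)}\in\mathbb B$, which is true
for $n=0$. For $1\le k\le n$, put $b_k:=\varphi(g_k)-\varphi(g_{k+1})\ge0$.
Concavity, \eqref{eqn:KL} and Lemma~\ref{lem:sweep} give
\[
g_k-g_{k+1}\le b_k/\varphi'(g_k)\le b_k\norm{W^{(k)}}
\le\tfrac32\sigma b_ku_{k-1}.
\]
Since $\sqrt{xy}\le x+y/4$, it follows that
$u_k\le2\eps_k+\frac32b_k+\frac14u_{k-1}$. Adding these inequalities to
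$u_0\le2\eps_0+\sqrt{g_0/\sigma}$, we find
\[
\frac34\sum_{k=0}^nu_k\le2\sum_{k=0}^n\eps_k+\frac32\varphi(g_0)
+\sqrt{g_0/\sigma}.
\]
Now $d_k=u_k-\eps_k$ and $\sum_k\eps_k\le2E$, so
\[
\sum_{k=0}^nd_k\le\frac{10}3E+2\varphi(g_0)+\frac43\sqrt{g_0/\sigma}
\le r-\norm{Z^{(0)}-Z^\star}.
\]
Thus $\bar Z^{(n+1)}\in\mathbb B$. By induction, the limit $Z^\infty$ from
Theorem~\ref{thm:main} lies in $\mathbb B$. It satisfies
$f(Z^\infty)-f_\star\le g_0<\eta$ and $0\in\partial F(Z^\infty)$, which
contradicts \eqref{eqn:KL} unless $f(Z^\infty)=f_\star$.
\end{proof}

It remains to check that the constants of \cite{HCL} satisfy
\eqref{eqn:constants}. They are built from
\begin{gather*}
C_0=\frac\sigma2-M(N-2)\in\Big(0,\frac\sigma2\Big),\qquad
C_2=(N-1)\Big(\frac{\sigma+3MN}2-2M\Big)\ge\sigma,\\
C_3=\big(\sigma+M(N-1)\big)\sqrt{N-1}\ge\sigma,
\end{gather*}
and a free parameter $p>1/(2\sqrt{C_0})$. With $q:=1/(2p)\in(0,\sqrt{C_0})$,
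their definitions simplify to the expressions below, and
\begin{gather*}
\tilde C_1=\frac{C_3}{2q(\sqrt{C_0}-q)}\ge\frac{2C_3}{C_0}\ge4,\qquad
\tilde C_2=\frac1{\sqrt{C_0}-q}>\sqrt{2/\sigma},\\
\tilde C_3=1+\frac{q+3\sqrt{C_2}}{\sqrt{C_0}-q}\ge1+3\sqrt2>4.
\end{gather*}
Hence the formal version follows for every admissible $p$.

\section{Conclusions}\label{sec:conclusion}

We have proved the convergence theorem of \cite{HCL}, in its rough and its
formal version, directly from the quadratic and polyhedral structure of the
problem. Each face of the feasible set supplies one energy level, and the
signed square roots centered at these levels turn approximate descent into a
telescoping bound on the length of the trajectory. As a consequence,
summability of the errors alone ensures that \texttt{PBCD} converges to a
KKT point, for every positive proximal parameter.

\end{document}
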